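# Multiparameter estimation under arbitrary quantum dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scrambling dynamics can store many time-dependent signals in one final bitstring. We prove that this ability does not depend on scrambling. Take any unitary evolution of $N$ qubits over $T$ steps, any pure input and any measurement basis, and place one layer of random two-qubit pulses on each side of each signal. The Fisher information matrix of all $(4^N-1)T$ coherent Pauli signals is then diagonal, and every diagonal entry exceeds 30% of the quantum limit. Haar-random circuits obey a constant bound with no added pulses, at every depth and in every geometry. For $K$ weak few-body signals, we give an estimator that needs $O(\log K/\epsilon^2)$ shots. It has no systematic error when each signal fits inside the support of one pulse. Coherent signals of this kind can be learned at any strength. Finally, we show that logarithmic cross-entropy bounds the infidelity of Haar-random circuits under arbitrary correlated, gate-independent noise.

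---

Many sensing and benchmarking tasks involve parameters that vary in space and time, such as the profile of a field or the error of each gate in a processor [1]. Often the qubits can be read only once, at the end. What remains visible in the final bitstring then depends on everything the system did before and after the signal arrived.

Gong, Ye, Mark, and Choi [2] showed that scrambling keeps this information visible. With global random Clifford unitaries between the signals and an inverse at the end, they estimate $K$ weak signals to error $\epsilon$ from $M=O(\log K/\epsilon^2)$ shots, neglecting bias. They proposed that local random unitary circuits (RUCs) and ergodic Hamiltonians do the same without an inverse, and supported this with random-matrix estimates and numerics.

Related guarantees need strong randomness or stationary noise. Manole *et al.* [3] assume that different errors produce independent Porter–Thomas distributions. Zhou and Chen [4] and Du *et al.* [5] extract a constant fraction of the quantum Fisher information by ending with an exact or approximate 3-design. Such properties fail for constant-depth circuits and are generally unproved for local Hamiltonians. Estimators based on randomized benchmarking [6–8] treat noise that is the same at every step. Computing the quantum Fisher information of a circuit [9] does not settle the matter either, since a fixed measurement basis can miss it entirely.

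In this work, we remove every assumption on the dynamics other than unitarity. The sensor starts in any pure state, evolves under known unitaries $W_0,\dots,W_T$, and is measured in any orthonormal basis. The $W_t$ may be chaotic, integrable, localized, or designed to hide the signals.

Between $W_{t-1}$ and $W_t$ lies a signal *window*. As in Ref. [2], it contains a rotation $\exp(-i\sum_\alpha\theta_\alpha(t)P_\alpha)$, followed by independent Pauli flips $P_\alpha$ with probabilities $\gamma_\alpha(t)$. We write $S=\sum\theta_\alpha(t)^2+\sum\gamma_\alpha(t)$ for the total strength.

Our only intervention is local. We divide the qubits in each window into *cells* of $b$ qubits, of dimension $d=2^b$. Each cell $c$ receives a known random pulse $U_c$ before the window and another, $V_c$, after it. The pulses are redrawn in each shot. An RUC already contains suitable pulses and needs no modification.

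*One qubit inside an arbitrary circuit ---* The mechanism is simplest for $b=1$. The net pulse $V_cU_c$ is a point $r$ on the unit sphere in $\mathbb R^4$, and a field on that qubit displaces $r$. Whatever the rest of the circuit does, the amplitude of a bitstring is a linear map from $\mathbb R^4$ to $\mathbb C$. Such a map has a kernel, so its modulus cannot be a nonzero constant on the sphere. Every bitstring must therefore respond to the field.

Quantitatively, each field component at each spacetime point has Fisher information
$$F\ge 4/3, \tag{1}$$
while the quantum limit is $4$ (Theorem 1 of the Supplemental Material, SM). An isolated qubit attains equality. Interactions can therefore only improve on free qubits.

*All Pauli signals ---* Our main result (Theorem 2) covers all $(4^N-1)T$ coherent signals at once, whatever their weight. For $b\ge2$ and any dynamics, their Fisher information matrix at zero signal is diagonal, and
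$$|F_{\alpha\alpha}-2|\le\frac{2\sqrt{2(d^2+1)}}{d^2-1}. \tag{2}$$
Two-qubit pulses give $F_{\alpha\alpha}>1.22$, and larger cells approach one half of the quantum limit. For an unmodified RUC of any depth and geometry, the matrix is diagonal with $F_{\alpha\alpha}>1/5$. None of these constants depends on $N$ or $T$.

*Finite samples and robustness ---* Cutting a cell out of the circuit leaves a matrix that describes its entire past and future. Viewed as a vector, this matrix is a pure state, and pure states always have correlations involving all of their parties [10]. We use these correlations to turn one final bitstring into a snapshot of the channel in every cell. The entries of each snapshot are bounded by $(d+1)^2$. For a qubit, this equals the bound for a process shadow obtained by preparing and measuring it directly [11].

Suppose that each signal lies in one cell. Other signals, readout errors and errors in the model of $W_t$ then multiply the mean snapshot by a scalar, which cancels from the estimate. If their total strength is below a constant, $M=O(\log(K/\delta)/\epsilon^2)$ shots determine all coherent and incoherent signals with probability $1-\delta$, for arbitrarily small $\epsilon$ (Theorem 3). The one exception is the uniform depolarizing rate of each cell, which is not identifiable for general dynamics. Coherent signals that span a bounded number of cells need the same order of shots and have bias $O(S)$ (Theorem 4).

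*Strong signals ---* Coherent signals need not be weak. Let each of $K$ cells contain a completely unknown unitary. For any dynamics, $O(K\log(K/\epsilon\delta)/\epsilon^2)$ shots determine all of them, with infidelities that sum to at most $\epsilon^2$ (Theorem 5).

*Cross-entropy benchmarking ---* Let $\Delta$ be the amount by which noise lowers the mean of $\ln p(z)$, where $p$ is the ideal output distribution. Previous links between cross-entropy and fidelity use Porter–Thomas statistics [12], anticoncentration with weak local noise [13], a first-order expansion [14], or replica calculations [15]. We prove that the mean fidelity $\mathcal F$ of any RUC obeys
$$1-\mathcal F\le\tfrac{45}{16}\,\Delta \tag{3}$$
(Theorem 6). The noise must act between layers and be independent of the gates. It may be coherent, nonlocal and non-Markovian. The bound is informative at high fidelity.

*Discussion ---* Sensitivity to many signals follows from purity and local randomness alone. Scrambling remains useful for other reasons. Weak two-point correlations allow a few fixed circuits to replace fresh pulses (Corollary 1). Some interaction between cells is also needed to assign a time to depolarizing noise, and to estimate high-weight signals from few samples (SM Sec. V).

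Our guarantee for Hamiltonian evolution uses site-resolved pulses, so the pulse-free protocol of Ref. [2] remains unproved. As in that protocol, decoding requires the ideal amplitudes. It is efficient for Clifford dynamics but can take exponential time in general.

---

# Supplemental Material

## I. Setting

Let $U_t$ and $V_t$ be the tensor products of the pulses in window $t$, and let $R_t=V_tU_t=\bigotimes_cR_c$. Without signals, outcome $z$ has probability $p_z=|A_z|^2$, where
$$A_z=\langle z|W_TR_TW_{T-1}\cdots W_1R_1W_0|\psi\rangle .$$
The amplitude is linear in each $R_c$, and $\sum_zp_z=1$. The data from one shot are $z$ and the pulses. Expectations include the pulses, and $\|\cdot\|_2$ is the Frobenius norm.

We consider three schemes, each with independent pulses.

1. **Qubit pulses:** $b=1$, and $U_c,V_c$ are Haar random in $SU(2)$.
2. **Block pulses:** $b\ge2$, and $U_c,V_c$ are Haar random in $SU(d)$.
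3. **One-sided pulses:** $b=2$, $U_c$ is Haar random in $SU(4)$, and $V_c$ is a product of two Haar-random single-qubit gates.

**Random circuits.** An RUC consists of layers of independent Haar-random two-qubit gates, each layer on an arbitrary perfect matching. Each window lies between two layers. Draw pulses from scheme 1, or from scheme 3 with cells given by the preceding layer. Define the $W_t$ by dividing these pulses out of the adjacent gates.

By Haar invariance, the $W_t$ are independent of the pulses, so we may condition on them. The likelihood depends only on the actual gates. Thus every result for schemes 1 and 3 holds for unmodified RUCs, with the pulses drawn during data analysis.

**Change of frame.** Let $Q$ be a possible value of $V_t$, such as a Pauli string up to phase. The substitution
$$(U_t,V_t)\to(QU_t,\,V_tQ^\dagger) \tag{S1}$$
preserves $R_t$ and the law of the pulses. It conjugates the content of the window by $Q$.

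Consider a statistic that depends on the pulses of some cells only through $R$. By Eq. (S1), its mean is unchanged if we Pauli-twirl those cells, as in randomized compiling [16]. A twirled channel is a mixture of Pauli errors. For the signal channels, the probability of no error is at least $1-\sum\theta^2-\sum\gamma$, because the normalized trace of $e^{-i\sum\theta P}$ has real part at least $1-\frac12\sum\theta^2$.

## II. Fisher information

In this section, $\alpha$ labels both a nonidentity Pauli string and a window. We establish the following properties at zero signal.

1. The Fisher information matrix $F$ of the coherent signals is diagonal.
2. Its diagonal is bounded below independently of the dynamics.
3. Two-point correlations control how many fixed circuits suffice.

Let $B_{\alpha,z}$ be the amplitude with $P_\alpha$ inserted in its window. The score is $s_\alpha=2\,\mathrm{Im}(B_{\alpha,z}/A_z)$, and $F_{\alpha\beta}=\mathbb E\sum_zp_zs_\alpha s_\beta$.

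If $A_z$ vanishes for all pulses, so does $B_{\alpha,z}$, since $P_\alpha$ can be absorbed into $V_t$. We omit such $z$. Every other $A_z$ is nonzero almost surely, by analyticity.

**Lemma 1.** *In all three schemes, $F$ is diagonal, and*
$$F_{\alpha\alpha}=2-2\,\mathrm{Re}\,\mathbb E\sum_zB_{\alpha,z}^2\,\overline{A_z}/A_z .$$

*Proof.* For $\alpha\ne\beta$, some Pauli substitution (S1) flips the sign of exactly one of $B_\alpha,B_\beta$. It fixes $A$, so $F_{\alpha\beta}=0$. For the diagonal, apply $2(\mathrm{Im}\,x)^2=|x|^2-\mathrm{Re}\,x^2$ to $x=B\bar A/|A|$. Then use $\sum_z|B_{\alpha,z}|^2=1$, which holds because $P_\alpha$ is unitary. ∎

### A. Single-qubit signals

**Theorem 1.** *In scheme 1, $F_{\alpha\alpha}\ge4/3$ for every single-qubit signal and every choice of $\psi$, $W_t$ and measurement basis.*

*Proof.* Fix $z$ and the pulses of all other cells. Write $R_c=r_0-i\,\vec r\cdot\vec\sigma$, where $r=(r_0,\vec r)$ is uniform on $S^3$. Then $A_z=a\cdot r$ for some $a\in\mathbb C^4$. Hence $p_z=r^T\Phi r$, where $\Phi=\mathrm{Re}(aa^\dagger)$ is positive semidefinite with rank at most two.

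Let $k_1,k_2$ be its two largest eigenvalues. In its eigenbasis,
$$p_z=u\,(k_1\cos^2\varphi+k_2\sin^2\varphi), \tag{S2}$$
where $u\in[0,1]$ and $\varphi\in[0,2\pi)$ are independent and uniform.

The three signals on this qubit move $r$ along an orthonormal tangent frame. Therefore
$$p_z\sum_{\alpha}s_\alpha^2=\frac{|\nabla_{S^3}p_z|^2}{p_z}=4\left(\frac{k_1^2\cos^2\varphi+k_2^2\sin^2\varphi}{k_1\cos^2\varphi+k_2\sin^2\varphi}-p_z\right).$$
By Jensen's inequality, the last fraction is at least $k_1\cos^2\varphi+k_2\sin^2\varphi$, whose mean is $2\,\mathbb Ep_z$. Summing over $z$ gives $F_{XX}+F_{YY}+F_{ZZ}\ge4$. The three terms are equal by Eq. (S1). ∎

An isolated qubit has $k_1=k_2$, so the constant is sharp.

### B. Arbitrary Pauli signals

The phase $\bar A/A$ in Lemma 1 depends on the dynamics in an uncontrolled way. We avoid it by showing that $B^2$ largely cancels when averaged over the Pauli operators of a single cell.

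**Lemma 2.** *Let $E$ be a $d\times d$ matrix with $\|E\|_2=1$, and let $U$ be Haar random. For a set $\mathcal P$ of Pauli strings, put $\sigma^2=\mathbb E\,|\sum_{Q\in\mathcal P}[\mathrm{tr}(EQU)]^2|^2$.*

*(i) If $\mathcal P$ contains all $d^2-1$ nonidentity strings, then $\sigma^2\le2(d^2+1)/d^2$.*

*(ii) If $d=4$ and $\mathcal P=\{X,Y,Z\}$ on the first qubit, then $\sigma^2\le9/20$.*

*Proof.* Put $J=\sum_{Q\in\mathcal P}Q\otimes Q$ and $\rho=E^\dagger E$. The inner sum equals $\mathrm{tr}(E^{\otimes2}JU^{\otimes2})$. All three factors commute with the projectors $\Pi_\pm$ onto the symmetric and antisymmetric subspaces. These subspaces carry inequivalent irreducible representations, so Schur orthogonality gives
$$\sigma^2=\sum_\pm\frac{\mathrm{tr}(\rho^{\otimes2}J^2\Pi_\pm)}{d(d\pm1)/2}.$$
Let $q=\mathrm{tr}\rho^2\ge1/d$.

(i) Here $J=(d-1)\Pi_+-(d+1)\Pi_-$, so
$$\sigma^2=\frac{(d-1)^2(1+q)}{d(d+1)}+\frac{(d+1)^2(1-q)}{d(d-1)}.$$
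This decreases with $q$ and equals $2(d^2+1)/d^2$ at $q=1/d$.

(ii) Here $J^2=5-4\,\mathrm{SWAP}_1$, where $\mathrm{SWAP}_1$ exchanges the two copies of the first qubit. Let $q_1,q_2$ be the purities of the one-qubit marginals of $\rho$. Then
$$\sigma^2=\tfrac2{15}(5-4q_1)-\tfrac1{30}(5q-4q_2).$$
Since $q_1\ge\frac12$, $q\ge q_2/2$ and $q_2\le1$, this is at most $\frac25+\frac1{20}$. ∎

**Theorem 2.** *For every $N$, $T$, $\psi$, $W_t$ and measurement basis, the Fisher information matrix of all $(4^N-1)T$ coherent signals is diagonal. In scheme 2 it satisfies Eq. (2). In scheme 3, and hence for every RUC, $|F_{\alpha\alpha}-2|\le4/\sqrt5$.*

*Proof.* Choose a cell $c$ on which $P_\alpha$ acts nontrivially. In scheme 2, let $Q$ be the factor of $P_\alpha$ on $c$. In scheme 3, let $Q$ be one nontrivial single-qubit factor in $c$. Let $\mathcal P$ be the corresponding set in Lemma 2.

By Eq. (S1), $F_{\alpha\alpha}$ is unchanged if $Q$ is replaced by another element of $\mathcal P$. We may therefore average Lemma 1 over $Q\in\mathcal P$.

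Fix all pulses except $U_c$. Then $B_{\alpha,z}=\mathrm{tr}(E_zQU_c)$, where $E_z$ includes the remaining factors of $P_\alpha$ and depends on neither $Q$ nor $U_c$. Averaging $\sum_z|B_{\alpha,z}|^2=1$ over $U_c$ gives $\sum_z\|E_z\|_2^2=d$. The phase $\overline{A_z}/A_z$ does not depend on $Q$, so
$$|F_{\alpha\alpha}-2|\le\frac2{|\mathcal P|}\,\mathbb E\sum_z\Big|\sum_{Q\in\mathcal P}[\mathrm{tr}(E_zQU_c)]^2\Big|\le\frac{2d\,\sigma_{\max}}{|\mathcal P|}.$$
The last step is the Cauchy–Schwarz inequality, and $\sigma_{\max}^2$ is the bound in Lemma 2. Substituting its two values proves the theorem. ∎

### C. Invertibility for fixed circuits

Consider $K$ signals with $F\succeq f\,\mathbb 1$. For one fixed circuit $\omega$, including its pulses, let $O_\alpha$ be the Heisenberg operator of $P_\alpha$. Define the correlation matrix
$$\Gamma_{\alpha\beta}(\omega)=\mathrm{Re}\langle O_\alpha O_\beta\rangle_\psi-\langle O_\alpha\rangle_\psi\langle O_\beta\rangle_\psi .$$

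**Corollary 1.** *Suppose that $\Gamma(\omega)\preceq\xi\,\mathbb 1$ except with probability $f/(8K)$. Draw $n_c\ge(64\xi/f)\ln(K/\delta)$ circuits and reuse them equally. With probability at least $1-\delta$, their Fisher information matrix per shot is at least $(f/4)\mathbb 1$.*

*Proof.* The matrix $F(\omega)$ of one circuit is at most the quantum Fisher information $4\Gamma(\omega)$ [17], and $\Gamma(\omega)\preceq K\mathbb 1$. Replace $F(\omega)$ by zero on the exceptional event. The resulting matrices have operator norm at most $4\xi$ and mean at least $(f/2)\mathbb 1$.

We use the matrix Chernoff bound [18] for independent positive semidefinite $K\times K$ matrices of norm at most $\beta$. If the mean of their sum is at least $\mu\mathbb 1$, then the sum is at least $(\mu/2)\mathbb 1$ except with probability $Ke^{-\mu/(8\beta)}$. Take $\mu=n_cf/2$ and $\beta=4\xi$. ∎

## III. Estimation from finitely many samples

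Fisher information alone gives no finite-sample guarantee. We now construct an estimator with the following properties.

1. It is bounded independently of $N$, $T$ and the dynamics.
2. Its mean is proportional to the transfer matrix of the local channel.
3. Imperfections elsewhere change only the proportionality constant.

### A. Estimator

Let $\mathcal C$ be a union of cells in one window, with total dimension $D$ and pulses $U,V$. Call each independent Haar factor of $U$ an *input leg*, and each independent Haar factor of $V$ an *output leg*. Denote the leg dimensions by $d_\ell$. Let $\mathcal Q_{\rm in}$ be the set of Pauli strings on $\mathcal C$ that are nontrivial on every input leg, and define $\mathcal Q_{\rm out}$ likewise.

For a matrix $E$, define the transfer matrix $[E]_{PQ}=\mathrm{tr}(PEQE^\dagger)/D$. For a completely positive map $\Lambda$, define $[\Lambda]$ by summing over Kraus operators. Transfer matrices are real and multiplicative, and
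$$\mathrm{Tr}[E]=|\mathrm{tr}E|^2,\qquad|[E]_{PQ}|\le[E]_{II},\qquad\|[E]\|_2=D\,[E]_{II}. \tag{S3}$$

Write the ideal amplitude as $A_z=\mathrm{tr}(E_zVU)$. The matrix $E_z$ depends only on $z$ and the net pulses $R$ outside $\mathcal C$. Put $\mu_z=[E_z]_{II}$, and let $m_z$ be the $\mathcal Q_{\rm in}\times\mathcal Q_{\rm out}$ block of $[E_z]$. Averaging $\sum_zp_z=1$ over $U$ gives $\sum_z\mu_z=1$.

The next lemma is the bound of Tran *et al.* [10] on pure-state correlations, applied to the vectorization of $E_z$. We repeat their short argument.

**Lemma 3.** $\|m_z\|_2^2\ge\mu_z^2\prod_\ell(d_\ell-1)$.

*Proof.* Assume $E_z\ne0$, and let $|e\rangle$ be its normalized vectorization. The entries of $m_z/\mu_z$ are $\langle e|P\otimes Q^T|e\rangle$. Summing their squares gives
$$\|m_z\|_2^2/\mu_z^2=\langle e|^{\otimes2}\bigotimes_\ell\big[(d_\ell-1)\Pi_+^\ell-(d_\ell+1)\Pi_-^\ell\big]\,|e\rangle^{\otimes2}.$$
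The vector $|e\rangle^{\otimes2}$ is symmetric, so only terms with an even number of factors $\Pi_-^\ell$ contribute. Each such term has coefficient at least $\prod_\ell(d_\ell-1)$. ∎

Define the snapshot as the $\mathcal Q_{\rm out}\times\mathcal Q_{\rm in}$ matrix
$$Y=\prod_\ell(d_\ell^2-1)\;\frac{\mu_z}{\|m_z\|_2^2}\,\big([U]\,m_z\,[V]\big)^T, \tag{S4}$$
with $Y=0$ if $E_z=0$. Here $[U]$ and $[V]$ are restricted to their invariant blocks $\mathcal Q_{\rm in}$ and $\mathcal Q_{\rm out}$.

**Lemma 4.** *Every entry of $Y$ has modulus at most $G=\prod_\ell(d_\ell+1)$. For $E_z\ne0$ and any real $D^2\times D^2$ matrices $\Xi$ and $\mathsf L$,*
$$\mathbb E_{U,V}\big[\mathrm{Tr}(\Xi[V]\mathsf L[U])\,Y_{QQ'}\big]=\frac{\mu_z\langle m_z,\Xi\rangle}{\|m_z\|_2^2}\,\mathsf L_{QQ'}, \tag{S5}$$
*where the Frobenius inner product is taken over the block of $m_z$.*

*Proof.* The matrix $[U]m_z[V]$ is a block of $[UE_zV]$, so its entries are bounded by $\mu_z$. Lemma 3 then gives the first claim.

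The matrix $[U]$ has one block for each pattern of trivial and nontrivial input legs. These blocks are inequivalent real representations, each irreducible over $\mathbb C$. For $P,P'\in\mathcal Q_{\rm in}$ and arbitrary $P'',P'''$, Schur orthogonality gives
$$\mathbb E\,[U]_{PP'}[U]_{P''P'''}=\delta_{PP''}\delta_{P'P'''}/|\mathcal Q_{\rm in}|.$$
The same holds for $V$. Expanding the trace and using $|\mathcal Q_{\rm in}||\mathcal Q_{\rm out}|=\prod_\ell(d_\ell^2-1)$ gives Eq. (S5). ∎

Projection onto an irreducible block is standard in randomized benchmarking [7, 8]. The new step is the separate normalization for each outcome, which Lemma 3 keeps bounded.

### B. Bounds on sample complexity for worst-case error

We allow *faults* in the preparation, the $W_t$ and the readout. With probability $\eta$, these are jointly replaced by an arbitrary quantum process. The faults are independent of the pulses.

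**Theorem 3.** *Use scheme 1 or 2, and let each of $K$ signals lie within one cell. For each cell, with channel $\Lambda_c$,*
$$\mathbb EY=a_c[\Lambda_c]\quad\text{on nonidentity Pauli strings},\qquad a_c\ge1-3(S+\eta).$$
*Suppose that $S+\eta\le1/(3d)$, and that each cell has one nonidentity Pauli string $P_0$ known to have $\gamma_{P_0}=0$. Then $M=O_d(\log(K/\delta)/\epsilon^2)$ shots determine every $\theta$ and $\gamma$ to error $\epsilon\le1$, with probability at least $1-\delta$. The string $P_0$ is not needed to determine the $\theta$.*

*Proof.* Take $\mathcal C=c$ and twirl all other cells. Expand everything outside $c$ in Kraus operators. By Eq. (S3), outcome $z$ has probability $\mathrm{Tr}(\Xi_z[V][\Lambda_c][U])$. Here $\Xi_z$ is a sum of transfer matrices, does not depend on $U,V$, and satisfies $\sum_z(\Xi_z)_{II}=1$. Equation (S5) gives the stated mean, with
$$a_c=\mathbb E\sum_{z:\,E_z\neq0}\mu_z\langle m_z,\Xi_z\rangle/\|m_z\|_2^2 .$$

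With probability at least $1-S-\eta$, no error or fault occurs outside $c$. In that branch $\Xi_z=[E_z]$, and the sum equals $1$. In any other branch, Eq. (S3) and Lemma 3 bound each term in modulus by $(\Xi_z)_{II}\,d/(d-1)$, so the sum lies in $[-2,2]$. This proves the bound on $a_c$.

It remains to invert the mean. The block of $[\Lambda_c]$ equals $\mathrm{diag}(\lambda)\,e^{\Omega}$. The antisymmetric matrix $\Omega$ represents $-i[H,\cdot\,]$ for $H=\sum_P\theta_PP$, and each $\pm2\theta_P$ appears among its entries. The number $\lambda_Q$ is the product of $1-2\gamma_P$ over all $P$ that anticommute with $Q$.

Our hypothesis gives $a_c\lambda_Q\ge1/3$ and $\|\Omega\|\le\sqrt{2\,\mathrm{tr}H^2}<1$. The rows of $\mathbb EY$ have norms $n_Q=a_c\lambda_Q$. Normalizing the rows gives $e^\Omega$, whose principal logarithm gives $\theta$.

Let $\chi_P(Q)=\pm1$ according to whether $P$ and $Q$ commute or anticommute. Orthogonality of these characters gives
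$$-\ln(1-2\gamma_P)=\frac2{d^2}\sum_{Q\ne I}\big[\chi_P(Q)-\chi_{P_0}(Q)\big]\ln n_Q ,$$
in which $a_c$ cancels.

These formulas are smooth near the compact set of possible means. They are therefore Lipschitz on a neighborhood of it, with constants that depend only on $d$. Apply them to the empirical mean of $Y$. Hoeffding's inequality with $G=(d+1)^2$, and a union bound over at most $d^4K$ entries, complete the proof. ∎

The proportionality $\mathbb EY=a_c[\Lambda_c]$ did not use the smallness of $S$ or $\eta$. An incorrect model of the dynamics thus causes no systematic error as long as $a_c>0$.

The proof uses only second moments and Pauli invariance, so random Clifford pulses also suffice. For stabilizer inputs, Clifford $W_t$ and computational-basis readout, $E_z$ is then computable in polynomial time [19].

### C. Signals that span several cells

**Theorem 4.** *Allow arbitrary Pauli signals in every window. Let $P_\alpha$ touch $w$ cells; in scheme 1, assume that $w$ is odd. There is a single-shot estimator with*
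$$|\hat\theta_\alpha|\le G/2,\qquad|\mathbb E\hat\theta_\alpha-\theta_\alpha|\le G\,(S+\eta).$$
*Here $G=(d+1)^{2w}$ in schemes 1 and 2, and $G=45^w$ in scheme 3. For $K$ such signals, $M\ge G^2\ln(2K/\delta)/(2\epsilon^2)$ shots bring every empirical mean within $\epsilon$ of its expectation, with probability at least $1-\delta$.*

*Proof.* Write $P=P_\alpha$, and let $\mathcal C$ be the union of the cells it touches. We need a string $Q$ that is nontrivial on every qubit of $\mathcal C$, differs from $P$ on every cell, and anticommutes with $P$.

In scheme 1, the first two conditions imply the third because $w$ is odd. For $b\ge2$, the first two conditions can be met on each cell with either commutation sign. To anticommute, change one factor of $P$ and fill its identities with $X$. To commute, only fill its identities, or change two factors if it has none. Hence $Q$ exists.

Now $Q\in\mathcal Q_{\rm out}$, and $Q'=iPQ$ lies in $\mathcal Q_{\rm in}$ up to a sign. Absorbing that sign, set $\hat\theta_\alpha=Y_{QQ'}/2$.

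Put $s=S+\eta$. The bias bound is trivial for $s>1$, so assume $s\le1$. Expand the rotation in this window in Pauli strings as $\sum_Bu_BB$. The inequality $|e^{-ix}-1+ix|\le x^2/2$ gives
$$|u_I-1|\le s/2,\qquad|u_P+i\theta_\alpha|\le s/2,\qquad\sum_{B\ne I}|u_B|^2\le s .$$

Twirl everything outside $\mathcal C$. Consider the branch with no fault, no flip and no Pauli error outside $\mathcal C$. It has a weight $v\in[1-s,1]$ and applies the operator $L=u_I+L'$, where $L'$ sums $u_BB$ over nonidentity strings supported in $\mathcal C$. The other branches have total probability at most $1-v|u_I|^2\le s$. Lemma 4 therefore gives
$$\big|\mathbb EY_{QQ'}-v[L]_{QQ'}\big|\le Gs .$$

Finally, $[L]_{QQ'}=2\,\mathrm{Re}(i\bar u_Iu_P)+[L']_{QQ'}$. The first term is within $2s$ of $2\theta_\alpha$, and the second has modulus at most $s$. Since $|[L]_{QQ'}|\le1$, the bias is at most $(G+4)s/2\le Gs$. The sample bound is Hoeffding's inequality. ∎

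## IV. Applications

In this section we use scheme 1 or 2. Both applications follow from one property of $f_z=|A_z|$, viewed as a function of the $R_c\in PU(d)$.

Decompose $f_z$ by the Peter–Weyl theorem, with one irreducible representation $\lambda_c$ for each cell. The squared norms of the components, summed over $z$, form a probability distribution over $\lambda=(\lambda_c)_c$.

**Lemma 5.** *For every cell, $\Pr(\lambda_c\text{ is nontrivial})\ge\iota$. One may take $\iota=1/(12d^2)$ in general and $\iota=1/9$ for $d=2$.*

*Proof.* The probability equals $\mathbb E\sum_z\mathrm{Var}_{R_c}f_z$. It thus suffices to show $\mathrm{Var}_{R_c}f_z\ge\iota\mu_z$, where $\mu_z=\mathbb E_{R_c}p_z$.

Since $p_z=\mu_z+\mathrm{Tr}(m_z[R_c])$, Schur orthogonality and Lemma 3 give
$$\mathrm{Var}\,p_z=\|m_z\|_2^2/(d^2-1)\ge\mu_z^2/3 .$$
The Cauchy–Schwarz inequality gives $p_z\le d^2\mu_z$. Comparing two independent copies then yields $\mathrm{Var}\,p_z\le4d^2\mu_z\mathrm{Var}f_z$, which proves the general bound.

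For $d=2$, Eq. (S2) and $\mathbb E\sqrt u=2/3$ give $(\mathbb Ef_z)^2\le\frac89\mu_z$. ∎

For a unitary $h$, define $(\mathcal T_hf)(R)=\mathbb E_Vf(VhV^\dagger R)$ on one cell. By Schur's lemma, $\mathcal T_h$ multiplies the $\lambda$ component by the normalized character $\chi_\lambda(h)/\dim\lambda$.

### A. Signals of arbitrary strength

Let $r(h)=1-|\mathrm{tr}\,h|^2/d^2$ be the infidelity of $h$ with the identity.

**Lemma 6.** *Every nontrivial irreducible representation of $PU(d)$ satisfies $|\chi_\lambda(h)|/\dim\lambda\le1-r(h)/(4(d-1))$.*

*Proof.* Let $h$ have eigenphases $\phi_j$. Then $r(h)=2d^{-2}\sum_{j,k}\sin^2\frac{\phi_j-\phi_k}2$, so some $\vartheta=(\phi_j-\phi_k)/2$ has $\sin^2\vartheta\ge r(h)/2$.

Consider the subgroup $SU(2)$ acting on these two eigenvectors. The unitary $h$ is the product of $\mathrm{diag}(e^{i\vartheta},e^{-i\vartheta})$ in this subgroup and a unitary that commutes with the subgroup.

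A nontrivial $SU(2)$ character is a geometric sum of at least two unit terms, with ratio $e^{2i\vartheta}$. Split it into consecutive pairs, of modulus $2|\cos\vartheta|$, and at most one triple, of modulus $|3-4\sin^2\vartheta|$. This shows that the normalized trace of $h$ on each nontrivial $SU(2)$-isotypic subspace has modulus at most $1-\frac12\sin^2\vartheta$.

The $d-1$ conjugate subgroups acting on adjacent coordinates generate $SU(d)$, so they have no common invariant vector. The invariant subspace of each therefore has codimension at least $\dim\lambda/(d-1)$. Combining the two bounds proves the lemma. ∎

**Theorem 5.** *Let $K$ cells contain arbitrary unknown unitaries $g_c$, with no other signals or faults. For any dynamics and $\epsilon,\delta\le1/2$, a number of shots $M=O_d(K\log(K/\epsilon\delta)/\epsilon^2)$ yields estimates with $\sum_cr(\hat g_cg_c^\dagger)\le\epsilon^2$, with probability at least $1-\delta$.*

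*Proof.* For two candidates $g,g'$, put $h_c=g'_cg_c^\dagger$, $x_c=r(h_c)/(4(d-1))$ and $x=\sum_cx_c$. The unitary $R_c=V_cg_cU_c$ is Haar random and independent of $V_c$, and $V_cg'_cU_c=V_ch_cV_c^\dagger R_c$. The Hellinger affinity of the two data distributions is thus
$$\mathcal A(g,g')=\sum_z\Big\langle f_z,\bigotimes_c\mathcal T_{h_c}f_z\Big\rangle\le\mathbb E_\lambda\,e^{-\tilde x},\qquad\tilde x=\sum_{c:\ \lambda_c\text{ nontrivial}}x_c ,$$
by Lemma 6. We have $0\le\tilde x\le x$, and Lemma 5 gives $\mathbb E\tilde x\ge\iota x$. By concavity, $1-e^{-\tilde x}\ge(\tilde x/x)(1-e^{-x})$. Hence
$$1-\mathcal A(g,g')\ge\iota\,(1-e^{-x}). \tag{S6}$$

We finish with a standard covering argument [20]. Take a net with operator-norm mesh $\nu=\epsilon\delta/(2KM)$ in each cell. Its logarithmic size is $O_d(K\log(1/\nu))$. Let $g^\circ$ be a net point within this mesh of $g$. Replacing $g$ by $g^\circ$ changes the law of all $M$ shots by at most $MK\nu\le\delta/2$ in total variation.

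Let $\hat g$ maximize the likelihood over the net. Under $g^\circ$, Markov's inequality for the square root of the likelihood ratio gives $\Pr(\hat g=g')\le\mathcal A(g^\circ,g')^M$.

The quantity $(\sum_cr)^{1/2}$ is a metric, since $\sqrt r$ is the trace distance between Choi states. If $g'$ is farther than $\epsilon/2$ from $g^\circ$, Eq. (S6) bounds its probability by $e^{-\Omega_d(M\epsilon^2)}$. For the stated $M$, a union bound excludes all such $g'$ except with probability $\delta/2$. Finally, $g^\circ$ is within $\nu\sqrt K\le\epsilon/2$ of $g$. ∎

### B. Cross-entropy benchmarking

Let the windows contain arbitrary noise that is independent of the pulses. It may act on all qubits and share an environment across windows. Let $q_z$ be the noisy output distribution, and let $\mathcal F$ be the mean fidelity of the final state. Define
$$\Delta=\mathbb E\sum_z(p_z-q_z)\ln p_z .$$
This is finite because each $p_z$ is a nonzero polynomial.

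**Theorem 6.** *In scheme 1, and hence for every RUC, $1-\mathcal F\le\frac{45}{16}\Delta$.*

*Proof.* Average over the pulses at fixed $R$. Expand the noise in Pauli strings on the sensor. The substitutions (S1) cancel all cross terms between different spacetime error patterns. They also rotate each single-qubit error to an independent uniform axis. Thus $q_z$ may be replaced by
$$\sum_{\mathcal E}\Pr(\mathcal E)\,\mathcal T_{\mathcal E}p_z .$$
Here $\mathcal E$ is the set of cells with an error, and $\mathcal T_{\mathcal E}$ applies $\mathcal T_h$ on each of them, with $h$ a $\pi$ rotation. The branch $\mathcal E=\emptyset$ gives the ideal state, so $\mathcal F\ge\Pr(\emptyset)$.

Each $\mathcal T_{\mathcal E}$ is a symmetric Markov operator. The elementary inequality $(x-y)(\ln x-\ln y)\ge4(\sqrt x-\sqrt y)^2$ gives the Stroock–Varopoulos bound
$$\langle(1-\mathcal T_{\mathcal E})p_z,\ln p_z\rangle\ge4\,\langle f_z,(1-\mathcal T_{\mathcal E})f_z\rangle .$$

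On integer spin $j$, a $\pi$ rotation has normalized character $(-1)^j/(2j+1)$. The eigenvalue of $\mathcal T_{\mathcal E}$ is therefore at most $1/5$ whenever some cell of $\mathcal E$ carries a nontrivial representation.

For $\mathcal E\ne\emptyset$, Lemma 5 shows that these components have total weight at least $1/9$. The sum over $z$ is then at least $4\cdot\frac45\cdot\frac19=\frac{16}{45}$. Averaging over $\mathcal E$ gives $\Delta\ge\frac{16}{45}(1-\Pr(\emptyset))$. ∎

## V. Drawbacks

Three restrictions above cannot be removed for these pulse schemes.

First, single-qubit pulses can miss signals of even weight. Take $T=1$, prepare singlets on qubits $(1,3)$ and $(2,4)$, and measure the same pairs in the Bell basis. Each amplitude is real up to a fixed phase for all pulses in $SU(2)$. Since $X_1X_2=-(iX_1)(iX_2)$ and $iX\in SU(2)$, the ratio $B/A$ is real. The signal $X_1X_2$ has zero Fisher information.

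Second, the string $P_0$ in Theorem 3 is needed. If all $W_t=\mathbb 1$ and the cells do not change, a depolarizing channel on one cell commutes with every pulse. The data then carry no information about when it acted.

Third, the exponential dependence on $w$ in Theorem 4 is needed. Take $T=1$, $W_t=\mathbb 1$, a product input and a product basis. The data distributions for $\theta_\alpha$ and $-\theta_\alpha$ differ in total variation by at most $\mathbb E\sum_z|A_z||B_{\alpha,z}|$. This expression factorizes over cells. Each touched cell contributes the same factor, which is below one by the strict Cauchy–Schwarz inequality. Finding the sign therefore takes $e^{\Omega(w)}$ shots. For such dynamics, Theorem 2 describes high-weight signals only in the limit of many samples.
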